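# A short proof of the selective maximum likelihood equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panigrahi and Taylor showed that, after a randomized convex query, one small convex program yields both the maximizer and the curvature of an approximate selective likelihood. Existing proofs pass through convex conjugates. We observe that the approximate log-likelihood is a constant minus the amount by which one fixed point fails to minimize a convex function. The estimating equation then follows by differentiating a quadratic, and the information matrix by inverting one block matrix. The same gradient calculation gives consistency of the estimate without large deviations. For the barriers used in practice, it also gives a finite-sample error bound that is uniform in the parameter, however rare the selection event.

## 1. Introduction

When a model is chosen by looking at the data, the likelihood can be corrected by conditioning on that choice. The correction involves the probability of selection, which is seldom available in closed form. For Gaussian data and a randomized convex query, Panigrahi and Taylor (2023), henceforth PT, approximate its logarithm using the value of a convex program.

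Their main result is a pair of explicit formulas: one for the maximizer of the resulting likelihood, called the approximate selective MLE, and one for its observed Fisher information. These are their Theorems 2 and 4 (numbered 3.2 and 3.4 in an earlier arXiv version), extended to several queries in their Theorems 5 and 6. An error bound (their Theorem 3) and a consistency guarantee (their Theorem 8) support the formulas. We give a simpler proof of the main result, and derive the supporting guarantees from it.

**The argument in outline.** The approximate log-likelihood $\ell(\beta)$ is a Gaussian log-density plus the minimum of a convex function $F_\beta$. There is a point $z^*$, determined by the data and not by $\beta$, such that

$$\ell(\beta)=\text{constant}-\{F_\beta(z^*)-\min F_\beta\}.$$

The term in braces is nonnegative, and it vanishes exactly when $\nabla F_\beta(z^*)=0$. This condition is linear in $\beta$, and it is the estimating equation.

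**Comparison with existing proofs.** PT express the likelihood through a convex conjugate, duplicate its variables, and solve a Lagrangian dual problem. The shortest earlier proof we know is that of Liu and Panigrahi (2025; Appendix B.2 of the arXiv version). It minimizes out the optimization variables, takes the conjugate of the resulting function, and solves the score equation. This requires the gradient of a conjugate, the inverse of that gradient, and the derivative of a partial minimum. Our proof of the estimating equation needs none of these, and never differentiates the likelihood.

| Result | Existing proofs use | The proof here uses |
|---|---|---|
| Estimating equation | Conjugate duality | The gradient of a quadratic at one point |
| Fisher information | A conjugate and two nested implicit derivatives | One implicit derivative |
| Several queries | Both derivations repeated | Stacking into one query |
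| Consistency | A large deviations limit, strong convexity of an approximate log-partition function, variance reduction under truncation, convergence of gradients | Completing a square, one change of variables, a bound on the effect of the barrier |

The main savings are in the first and last rows. For the Fisher information we still differentiate an optimality condition, as PT do, but in all variables at once.

**Further related work.** The randomized framework is due to Tian and Taylor (2018). Panigrahi, Taylor and Weinstein (2021) give an earlier consistency result for an approximate selective MLE. Guglielmini, Claeskens and Panigrahi (2025) obtain estimating equations of the same form for graphical models.

Our tools are classical, and we prove what we need of them. The term in braces above is a Fenchel–Young gap, whose equality case also underlies the conjugate proofs (Rockafellar, 1970, Theorem 23.5). Proposition A.1 is a known property of log-concave densities; see Fradelizi, Madiman and Wang (2016, Theorem 4.1 and Corollary 4.5), and Klartag and Milman (2005) for an earlier bound of this kind. Our estimate for logarithmic barriers is the duality-gap bound of interior-point methods (Boyd and Vandenberghe, 2004, Section 11.2).

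Section 2 illustrates the argument in one dimension. Sections 3 and 4 state the results for one query and for several, and Section 5 discusses their scope. Appendix A contains the proofs, and Appendix B treats consistency.

## 2. A First Example: The File Drawer

Write $\phi(\cdot\,;\mu,\Theta)$ for the $N(\mu,\Theta)$ density, $\|x\|$ for the Euclidean norm, and $\|x\|_K^2=x^\top Kx$.

Let $Y\sim N(\beta,1)$ and $W\sim N(0,\eta^2)$ be independent, and suppose $Y$ is reported only when $O=Y+W-\tau>0$. With a logarithmic barrier, the approximate log-likelihood is $\ell(\beta)=\log\phi(Y;\beta,1)+\min F_\beta$, where

$$F_\beta(t,o)=\frac{(t-\beta)^2}{2}+\frac{(o-t+\tau)^2}{2\eta^2}-\log o,\qquad o>0.$$

The minimizer of $F_\beta(Y,\cdot)$ does not depend on $\beta$. It is

$$o^*=\tfrac12\Big\{Y-\tau+\sqrt{(Y-\tau)^2+4\eta^2}\Big\}.$$

Up to a constant, therefore, $\ell(\beta)=\min F_\beta-F_\beta(Y,o^*)$. This is at most zero, with equality exactly when $\partial_tF_\beta(Y,o^*)=Y-\beta-1/o^*$ vanishes. Hence $\widehat\beta^{\,\rm mle}=Y-1/o^*$. The general proof is the same calculation with matrices.

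## 3. Maximum Likelihood after a Convex Query

### 3.1 Framework

We adopt the setting of PT and suppress the subscripts that record the selected model. For a fixed outcome of the query, there are three independent quantities:

- a target statistic $\widehat\beta\sim N(\beta,M)$ in $\mathbb R^d$;
- a nuisance statistic $\widehat\beta^\perp$;
- a randomization variable $W\sim N(0,\Omega)$.

The matrices $M$ and $\Omega$ are positive definite. PT denote them by $\Sigma_{\mathbb M_{\rm S},{\rm S}}$ and $\Sigma_{\mathbb W}$.

The optimality conditions of the query have the form

$$W=P\widehat\beta+QO+r(\widehat\beta^\perp,O_2),\qquad O\in\mathbb R^s. \tag{1}$$

Given $(\widehat\beta,\widehat\beta^\perp)$, the map $(O,O_2)\mapsto W$ is an affine bijection with a fixed linear part. In particular, $Q$ has full column rank. Selection fixes the value of $O_2$ and confines $O$ to a nonempty polyhedron

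$$R_0=\{o:Uo<v\},\qquad U\in\mathbb R^{\nu\times s}.$$

For the randomized LASSO, $O$ holds the active coefficients, $O_2$ is the inactive part of the subgradient, and $R_0$ is an orthant.

We condition on selection and on $\widehat\beta^\perp$, so that $r$ is a constant vector. Throughout, $\mathbb P_\beta$ and $\mathbb E_\beta$ refer to this conditional law.

### 3.2 The conditional law

As in PT, set

$$\bar\Sigma=(Q^\top\Omega^{-1}Q)^{-1},\qquad A=-\bar\Sigma Q^\top\Omega^{-1}P,\qquad b=-\bar\Sigma Q^\top\Omega^{-1}r.$$

With $G=M^{-1}+P^\top\Omega^{-1}P$, also set

$$\Sigma=(G-A^\top\bar\Sigma^{-1}A)^{-1},\qquad J=\Sigma M^{-1},\qquad k=\Sigma(A^\top\bar\Sigma^{-1}b-P^\top\Omega^{-1}r).$$

Define the quadratic

$$q_\beta(t,o)=\tfrac12\|t-J\beta-k\|^2_{\Sigma^{-1}}+\tfrac12\|o-At-b\|^2_{\bar\Sigma^{-1}}. \tag{2}$$

**Proposition 3.1.** *The matrix $\Sigma$ exists and is positive definite. Under $\mathbb P_\beta$, the vector $Z=(\widehat\beta,O)$ has density proportional to $e^{-q_\beta}$ on $R=\mathbb R^d\times R_0$.*

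Integrating out $o$ gives the soft-truncated likelihood in Theorem 1 of PT. The proof of the proposition is theirs, and we include it for completeness.

### 3.3 The estimating equations

A *barrier* is a convex, twice continuously differentiable function $\mathcal B$ on $R_0$ that tends to $+\infty$ at the boundary. It is set to $+\infty$ outside $R_0$. The approximate log-likelihood of PT is

$$\ell(\beta)=\log\phi(\widehat\beta;J\beta+k,\Sigma)+\min_{t,o}F_\beta(t,o),\qquad F_\beta(t,o)=q_\beta(t,o)+\mathcal B(o). \tag{3}$$

Their method solves the program

$$o^*=\operatorname*{argmin}_o\Big\{\tfrac12\|o-A\widehat\beta-b\|^2_{\bar\Sigma^{-1}}+\mathcal B(o)\Big\}. \tag{4}$$

The objectives minimized in (3) and (4) are strongly convex and blow up at the boundary. Each therefore has a unique minimizer, which is the only zero of its gradient.

The main result is the following.

**Theorem 1** (PT, Theorems 2 and 4).

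*(i) The unique maximizer of $\ell$ is*

$$\widehat\beta^{\,\rm mle}=J^{-1}(\widehat\beta-k)+MA^\top\bar\Sigma^{-1}(A\widehat\beta+b-o^*). \tag{5}$$

*(ii) The function $\ell$ is twice continuously differentiable, and the observed Fisher information $-\nabla^2\ell(\widehat\beta^{\,\rm mle})$ equals $M^{-1}(\Sigma^{-1}+D)^{-1}M^{-1}$, where*

$$D=A^\top\bar\Sigma^{-1}A-A^\top\bar\Sigma^{-1}\big(\bar\Sigma^{-1}+\nabla^2\mathcal B(o^*)\big)^{-1}\bar\Sigma^{-1}A. \tag{6}$$

### 3.4 Error bounds

Parametrize by $\theta=\Sigma^{-1}(J\beta+k)$, and let $\alpha(\theta)=\frac12\theta^\top\Sigma\theta-\min F_\beta$ be the approximate log-partition function. Let $\lambda_0$ and $\lambda_1$ be the smallest eigenvalues of $G^{-1}$ and $M^{-1}$.

**Theorem 2.** *For every $\beta$ and every value of $\widehat\beta$,*

$$\|\widehat\beta^{\,\rm mle}-\beta\|^2\le(\lambda_0\lambda_1)^{-2}\,\|\widehat\beta-\nabla\alpha(\theta)\|^2.$$

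Taking expectations gives Theorem 3 of PT. Their consistency proof consists of controlling the right-hand side. We bypass that step and bound the error directly.

Call a barrier *standard* if $\mathcal B(o)=\sum_{j=1}^\nu\psi\big((v-Uo)_j\big)$, where $0\le-x\psi'(x)\le1$ for all $x>0$. Both $\psi(x)=-\log x$ and the choice $\psi(x)=\log(1+1/x)$ of PT qualify. Put

$$V=MGM=M+MP^\top\Omega^{-1}PM.$$

**Theorem 3.** *For a standard barrier, every $\beta\in\mathbb R^d$ and every $\gamma\in(0,1)$,*

$$\mathbb E_\beta\exp\Big(\frac\gamma2\|\widehat\beta^{\,\rm mle}-\beta\|^2_{V^{-1}}\Big)\le\frac{e^{\gamma\nu}}{(1-\gamma)^{d+s}},\qquad\mathbb E_\beta\|\widehat\beta^{\,\rm mle}-\beta\|^2_{V^{-1}}\le2(d+s+\nu).$$

**Remark 1.** The matrix $V$ is the covariance of $\widehat\beta+MP^\top\Omega^{-1}W$. This is the statistic left for inference when randomization is used to split the data into independent parts (Rasines and Young, 2023). In the norm above, its mean squared error is $d$. For the LASSO in the selected model we have $d=s=\nu$, so the mean squared error of the approximate selective MLE is at most $6d$, for every $\beta$.

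## 4. Maximum Likelihood after Several Queries

Suppose that $L$ queries of the form (1) use independent randomization variables. Mark the quantities belonging to query $l$ by a superscript $(l)$. In the definitions of $G$, $\Sigma$ and $k$, replace each of

$$P^\top\Omega^{-1}P,\qquad P^\top\Omega^{-1}r,\qquad A^\top\bar\Sigma^{-1}A,\qquad A^\top\bar\Sigma^{-1}b$$

by its sum over the queries. The approximate log-likelihood is again (3), with the barrier and the second term of (2) summed over the queries.

**Theorem 4** (PT, Theorems 5 and 6). *Let $o^{*(l)}$ and $D^{(l)}$ be given by (4) and (6) for query $l$ alone. The approximate log-likelihood has the unique maximizer*

$$J^{-1}(\widehat\beta-k)+M\sum_{l=1}^L(A^{(l)})^\top(\bar\Sigma^{(l)})^{-1}\big(A^{(l)}\widehat\beta+b^{(l)}-o^{*(l)}\big),$$

*and the observed Fisher information is $M^{-1}\big(\Sigma^{-1}+\sum_lD^{(l)}\big)^{-1}M^{-1}$.*

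## 5. Discussion

The estimating equation, both error bounds and consistency all come from the gradient of $F_\beta$ at the single point $(\widehat\beta,o^*)$. None of them requires (3) to be close to the exact log-likelihood. For this reason we neither use nor reprove the large deviations limit in Theorem 7 of PT, which motivates the definition of (3).

Theorem 3 controls the size of the estimation error. It does not show that the error is Gaussian, and we make no claim about the coverage of the associated Wald intervals.

## Appendix A. Proofs

**Proof of Proposition 3.1.** The change of variables $W\mapsto(O,O_2)$ has a constant Jacobian. By independence, the conditional density of $Z$ on $R$ is therefore proportional to $\phi(t;\beta,M)\,\phi(Pt+Qo+r;0,\Omega)$. Completing the square in $o$ gives

$$\|Pt+Qo+r\|^2_{\Omega^{-1}}=\|o-At-b\|^2_{\bar\Sigma^{-1}}+\|Pt+r\|^2_{\Omega^{-1}}-\|At+b\|^2_{\bar\Sigma^{-1}}.$$

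The case $r=0$, $o=At$ shows that $P^\top\Omega^{-1}P\succeq A^\top\bar\Sigma^{-1}A$, so $\Sigma$ exists and is positive definite. Adding $\|t-\beta\|^2_{M^{-1}}$ to the last two terms of the display gives $t^\top\Sigma^{-1}t-2t^\top\Sigma^{-1}(J\beta+k)$, up to a term free of $(t,o)$. This yields (2). ∎

**Proof of Theorem 1.** (i) Let $z^*=(\widehat\beta,o^*)$, and let $m$ denote the right-hand side of (5). By (2), the sum $c=\log\phi(\widehat\beta;J\beta+k,\Sigma)+F_\beta(z^*)$ does not depend on $\beta$. Thus

$$\ell(\beta)=c-\{F_\beta(z^*)-\min F_\beta\}\le c, \tag{7}$$

with equality if and only if $\nabla F_\beta(z^*)=0$. The $o$-component of this gradient is zero by (4). Its $t$-component is $\Sigma^{-1}(\widehat\beta-J\beta-k)+A^\top\bar\Sigma^{-1}(A\widehat\beta+b-o^*)$. Since $\Sigma^{-1}J=M^{-1}$,

$$\nabla F_\beta(z^*)=\big(M^{-1}(m-\beta),\,0\big). \tag{8}$$

Hence equality holds in (7) exactly at $\beta=m$.

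(ii) The minimizer $z_\beta=(t_\beta,o_\beta)$ of $F_\beta$ solves $\nabla F_0(z_\beta)=(M^{-1}\beta,0)$. The Hessian of $F_0$ is positive definite, so $z_\beta$ is continuously differentiable in $\beta$ by the inverse function theorem. As $\nabla F_\beta(z_\beta)=0$, the chain rule applied to (7) gives

$$\nabla\ell(\beta)=M^{-1}(\widehat\beta-t_\beta).$$

At $\beta=m$ we have $z_\beta=z^*$, and so $\partial t_\beta/\partial\beta=(K^{-1})_{11}M^{-1}$, where

$$K=\nabla^2F_0(z^*)=\begin{pmatrix}\Sigma^{-1}+A^\top\bar\Sigma^{-1}A&-A^\top\bar\Sigma^{-1}\\-\bar\Sigma^{-1}A&\bar\Sigma^{-1}+\nabla^2\mathcal B(o^*)\end{pmatrix}.$$

The Schur complement formula gives $(K^{-1})_{11}=(\Sigma^{-1}+D)^{-1}$, which proves (ii). ∎

The next two proofs use an elementary fact: a quadratic with Hessian $G$, whose gradient at a point is $g$, exceeds its minimum there by $\frac12g^\top G^{-1}g$. In both proofs, $g=M^{-1}(\widehat\beta^{\,\rm mle}-\beta)$.

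**Proof of Theorem 2.** The chain rule, used as above, gives $\nabla\alpha(\theta)=t_\beta$. Let $\delta=z^*-z_\beta$, and let $K_0\succ0$ be the Hessian of $q_\beta$, whose upper left block is $G$. Subtracting $\nabla F_\beta(z_\beta)=0$ from (8) gives

$$(g,0)=K_0\delta+\big(0,\ \nabla\mathcal B(o^*)-\nabla\mathcal B(o_\beta)\big).$$

Take the inner product with $\delta$. Since $\nabla\mathcal B$ is monotone,

$$g^\top(\widehat\beta-t_\beta)\ge\delta^\top K_0\delta\ge g^\top G^{-1}g\ge\lambda_0\|g\|^2.$$

The middle inequality is the elementary fact, applied to the nonnegative quadratic $\frac12\delta^\top K_0\delta$ as a function of the first block of $\delta$. By Cauchy–Schwarz, $\|\widehat\beta-t_\beta\|\ge\lambda_0\|g\|\ge\lambda_0\lambda_1\|\widehat\beta^{\,\rm mle}-\beta\|$. ∎

**Proposition A.1.** *Let $\Delta=q_\beta(Z)-\inf_Rq_\beta$. For every $\beta$ and every $\gamma\in(0,1)$,*

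$$\mathbb E_\beta\,e^{\gamma\Delta}\le(1-\gamma)^{-(d+s)}.$$

**Proof.** Let $z_0$ minimize $q=q_\beta$ over the closure of $R$. The map $z\mapsto(1-\gamma)z+\gamma z_0$ sends $R$ into itself and has Jacobian $(1-\gamma)^{d+s}$. By convexity of $q$,

$$\int_Re^{\gamma\{q(z)-q(z_0)\}}e^{-q(z)}\,dz\le\int_Re^{-q((1-\gamma)z+\gamma z_0)}\,dz\le(1-\gamma)^{-(d+s)}\int_Re^{-q(z)}\,dz.$$

Divide by the last integral and use Proposition 3.1. ∎

**Proof of Theorem 3.** By (8), the quadratic $q_\beta(\cdot,o^*)$ has gradient $g$ at $\widehat\beta$. Its Hessian is $G$, and $(t,o^*)\in R$ for every $t$. Therefore, for any barrier,

$$\tfrac12\|\widehat\beta^{\,\rm mle}-\beta\|^2_{V^{-1}}=q_\beta(\widehat\beta,o^*)-\min_tq_\beta(t,o^*)\le\Delta+\Gamma, \tag{9}$$

where $\Gamma=q_\beta(\widehat\beta,o^*)-q_\beta(\widehat\beta,O)$.

Now let the barrier be standard. The vectors $x=v-UO$ and $x^*=v-Uo^*$ have positive entries. By (4), $\nabla_oq_\beta(z^*)=-\nabla\mathcal B(o^*)$, so convexity of $q_\beta$ gives

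$$\Gamma\le\nabla\mathcal B(o^*)^\top(O-o^*)=\sum_{j=1}^\nu\psi'(x_j^*)(x_j-x_j^*)\le-\sum_{j=1}^\nu x_j^*\psi'(x_j^*)\le\nu.$$

The first bound follows from (9) and Proposition A.1. For the second, apply Jensen's inequality to the first, take logarithms, divide by $\gamma$, and let $\gamma\downarrow0$. ∎

**Proof of Theorem 4.** Regard the $L$ queries as one. Stack the $P^{(l)}$, $r^{(l)}$ and $v^{(l)}$, take $Q$, $\Omega$ and $U$ block diagonal, and let $\mathcal B$ be the sum of the barriers. Then $\bar\Sigma$ and $\nabla^2\mathcal B$ are block diagonal, while $A$ and $b$ stack the $A^{(l)}$ and $b^{(l)}$. The definitions of Section 3 thus reduce to those of Section 4. The program (4) separates over $l$, and $D=\sum_lD^{(l)}$. Now apply Theorem 1. ∎

## Appendix B. Consistency of the Selective MLE

Following PT, apply the framework to a statistic $\sqrt n\,\widehat\beta_n\sim N(\sqrt n\,\beta_n,M)$, with $M$, $\Omega$, $P$, $Q$, $r$, $U$, $v$ and $\mathcal B$ fixed. Formula (5) then defines $\sqrt n\,\widehat\beta_n^{\,\rm mle}$. Probabilities and expectations remain conditional.

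For a standard barrier there is nothing left to prove. Theorem 3 gives, for every sequence $\beta_n$,

$$\mathbb E\|\widehat\beta_n^{\,\rm mle}-\beta_n\|^2\le\frac{2(d+s+\nu)\,\lambda_{\max}(V)}{n}.$$

Theorem 8 of PT allows any barrier that is negligible on the scale of the parameter. The next result covers that case.

**Theorem 5.** *Let $\sqrt n\,\beta_n=a_n\beta_0$, where $a_n\to\infty$ and $a_n=\mathcal O(\sqrt n)$. Suppose that the cone $\mathcal C=\{u:Uu<0\}$ is nonempty, and that $a_n^{-2}\mathcal B(a_nu)\to0$ for each $u\in\mathcal C$. Then*

$$a_n^{-1}\sqrt n\,\|\widehat\beta_n^{\,\rm mle}-\beta_n\|\to0\quad\text{in probability.}$$

*In particular, $\|\widehat\beta_n^{\,\rm mle}-\beta_n\|\to0$ in probability.*

The conditions on $\beta_n$ and $\mathcal B$ are those of PT. They also assume that replacing $v$ by any bounded sequence changes the log-probability of selection by an amount negligible against $a_n^2$. For the zero sequence, this forces $\mathcal C\ne\emptyset$, which is all we keep of that assumption.

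**Proof.** By Proposition A.1, $\Delta$ is bounded in probability. By (9), it therefore suffices to show that $a_n^{-2}\max(\Gamma,0)\to0$ in probability.

Write $q=q_{a_n\beta_0}$ and fix any $z_1\in R$. Then $q(Z)\le q(z_1)+\Delta$ and $q(z_1)=\mathcal O(a_n^2)$. In view of (2), $Z/a_n$ is bounded in probability. Also, $\Gamma$ is a function of $Z$ alone, because the first term of (2) cancels in its definition. So it is enough to prove a deterministic claim:

$$\limsup_n\,a_n^{-2}\,\Gamma(t_n,o_n)\le0\quad\text{whenever }(t_n,o_n)\in R\text{ and }\|(t_n,o_n)\|=\mathcal O(a_n).$$

Passing to a subsequence, we may assume that $(t_n,o_n)/a_n\to(\bar t,\bar o)$. Then $U\bar o\le0$, so $\bar o$ lies in the closure of the nonempty cone $\mathcal C$. Put $h_n(o)=\frac12\|o-At_n-b\|^2_{\bar\Sigma^{-1}}$ and let $o_n^*$ minimize $h_n+\mathcal B$, so that $\Gamma(t_n,o_n)=h_n(o_n^*)-h_n(o_n)$.

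For $u\in\mathcal C$ and all large $n$, we have $a_nu\in R_0$ and

$$h_n(o_n^*)+\mathcal B(o_n^*)\le h_n(a_nu)+\mathcal B(a_nu). \tag{10}$$

The right-hand side is $\mathcal O(a_n^2)$, and the convex function $\mathcal B$ lies above a fixed affine function. Hence $\|o_n^*\|=\mathcal O(a_n)$, and then $\liminf_n a_n^{-2}\mathcal B(o_n^*)\ge0$. Dividing (10) by $a_n^2$ now gives

$$\limsup_n\,a_n^{-2}\,\Gamma(t_n,o_n)\le\tfrac12\|u-A\bar t\|^2_{\bar\Sigma^{-1}}-\tfrac12\|\bar o-A\bar t\|^2_{\bar\Sigma^{-1}}.$$

Letting $u\to\bar o$ within $\mathcal C$ proves the claim. ∎
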